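\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\fine}{\textsc{Fine Elicitation Over}}
\newcommand{\coarse}{\textsc{Coarse Elicitation Over}}

\title{A Computational Characterization of the Minimax Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When preferences are elicited one comparison at a time, it can be intractable to recognize that the winner is already known. We show that avoiding this intractability can determine the voting rule. We consider monotone rules that use only the directions and the relative order of the majority margins. We ask that they elect the Condorcet winner, and that they resolve a close cycle among three front-runners by dropping its weakest majority. Ranked pairs, the Schulze rule and minimax are all of this kind. For weighted votes and any fixed number $m\ge4$ of candidates, we prove that every such rule either agrees with minimax on all elections with distinct margins, or has a coNP-complete termination problem. For minimax with fixed tie-breaking, the problem is polynomial. Unless $\mathrm P=\mathrm{NP}$, every rule in this class with a polynomial termination test therefore sometimes elects a candidate who loses every pairwise election.
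\end{abstract}

\section{Introduction}

Agents who take a decision by voting rarely need to disclose all of their preferences. We can ask them questions and stop once the missing answers no longer matter. This requires a test for termination. Walsh \cite{walsh} showed that the cost of the test depends on the questions. For the cup rule with weighted votes, it is polynomial if agents report whole votes. It is coNP-complete if they report individual comparisons, even with four candidates. He argued that complexity should therefore inform the choice of an elicitation strategy.

A designer also has the converse problem. If we want to ask for individual comparisons, which voting rules can we use? Results so far treat Condorcet consistent rules one at a time. For example, with unweighted votes and an unbounded number of candidates, termination is easy for minimax but hard for ranked pairs \cite{xc}. Minimax has well known defects, and ranked pairs and the Schulze rule repair several of them. Is there a repair that keeps termination easy?

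We show that there is none within a broad class containing these rules. The rules in the class are monotone and depend only on the list of majority victories in order of size. They also follow Condorcet in two simple situations: when one candidate beats all others, and when three candidates in a close cycle beat all others. Our main result concerns weighted votes and a fixed number $m\ge4$ of candidates. \emph{If such a rule differs from minimax on even one election with distinct margins, then deciding termination is coNP-complete.}

We first describe a pattern of outcomes, called a trap, that makes termination hard. We then treat the absence of traps as an axiom and derive minimax from it. This gives two impossibility results, and a characterization of minimax for unweighted votes that does not mention complexity. Finally, we vary the questions. Eliciting whole votes leaves other rules in the class tractable, whilst allowing arbitrary questions leaves none.

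\section{Background}

There are $m$ candidates. Each agent has a positive integer weight, written in binary, and a vote, which is a total order of the candidates. As in \cite{walsh}, the total weight is odd, and a voting rule is a polynomial time function from profiles of votes to single winners.

The \emph{margin} $M(a,b)$ is the weight of the agents who prefer $a$ to $b$ minus the weight of those who prefer $b$ to $a$. If it is positive, the \emph{edge} $a\to b$ is a \emph{victory} of $a$ and a \emph{defeat} of $b$. A \emph{Condorcet winner} has no defeats, and a \emph{Condorcet loser} has no victories.

A profile is \emph{tie-free} if its edges have distinct margins. Its \emph{list} is then the sequence of its edges, from largest margin to smallest. Any antisymmetric matrix with odd off-diagonal entries is the margin matrix of a profile with $O(m^2)$ agents. Following McGarvey \cite{mcgarvey}, we start with one vote of weight 1. Two votes of weight $k$ of the forms $a>b>x_1>\dots>x_{m-2}$ and $x_{m-2}>\dots>x_1>a>b$ then add $2k$ to $M(a,b)$ and affect no other pair. In particular, every ordering of the edges of every tournament is a list.

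The \emph{minimax} rule (also called maximin or Simpson) elects a candidate $c$ with the largest score $\min_{x\ne c}M(c,x)$. We break ties by a fixed priority order. On a list, minimax elects the Condorcet winner if there is one, and otherwise the candidate whose first defeat comes last.

We consider the following properties. They constrain a rule only on tie-free profiles.

\begin{description}
\item[Ordinality:] The winner depends only on the list.
\item[Monotonicity:] The winner still wins if one of its victories is moved earlier, if one of its defeats is moved later, or if one of its defeats is reversed and placed anywhere. For ordinal rules, this follows from the usual requirement that raising the winner in a vote does no harm.
\item[Condorcet consistency:] A Condorcet winner is elected.
\item[Triangle condition:] Suppose that three candidates form a cycle, that each of them beats every candidate outside the cycle, and that the edges of the cycle are the last three in the list. Then the candidate defeated by the very last edge is elected.
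\end{description}

The triangle condition is Condorcet's own solution for three candidates \cite{young}, applied only when all other candidates lose to these three by wider margins. We call a rule \emph{admissible} if it has all four properties. Minimax, ranked pairs \cite{tideman} and the Schulze rule \cite{schulze} are admissible. So is the Copeland rule with ties broken by minimax. We do not assume that candidates are treated symmetrically.

\section{Elicitation}

After some pairwise questions, we know a partial order for each agent. These orders form an \emph{incomplete profile}. A \emph{completion} extends each of them to a total order. The following problem is from \cite{walsh}.

\begin{definition}[FINE ELICITATION OVER]~

\textbf{Input:} a weighted incomplete profile.

\textbf{Output:} true iff all completions have the same winner.
\end{definition}

The problem is in coNP, since two completions can certify a negative answer. Xia and Conitzer \cite{xc} gave a polynomial algorithm for minimax with unweighted votes. Their approach also handles weights, and we include the short argument.

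\begin{theorem}\label{easy}
For minimax with fixed priority tie-breaking, \fine\ is polynomial for weighted votes and any number of candidates.
\end{theorem}

\begin{proof}
Take any completion and let $c$ be its winner. For $d\ne c$, let $\epsilon_d=0$ if $d$ has priority over $c$, and $\epsilon_d=1$ otherwise. Then $c$ loses in a completion iff there are $d,y\ne c$ such that
\[
M(d,x)+M(y,c)\ge\epsilon_d\qquad\text{for all }x\ne d.
\]
Fix $d$ and $y$. An agent's contribution to the left side increases with the number of the two statements $d>x$ and $y>c$ that hold in its vote. Complete each vote by adding $y>c$ if this is consistent, and then ranking $d$ below only those candidates that are forced to be above it.

This maximizes the contribution for all $x$ at once. That is clear if the agent has declared $c>y$. Otherwise our completion always satisfies one statement, and it satisfies both whenever some completion does. It therefore suffices to test one completion for each choice of $d$ and $y$.
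\end{proof}

\section{Traps}

We now identify a source of hardness that applies to any ordinal rule. Cut a list into consecutive \emph{ordinary blocks}, followed by a possibly empty final block called the \emph{tail}. We think of the margins within an ordinary block as nearly equal, and of those in the tail as nearly zero.

To \emph{strengthen} an edge is to move it to the front of its block. To \emph{weaken} an edge in an ordinary block is to move it to the end of that block. To weaken an edge in the tail is to reverse it and move it to the front of the tail.

Two edges $p,q$ are \emph{opposed} if one of the following holds.
\begin{enumerate}
\item They form a path $a\to b\to b'$.
\item They are $a\to b$ and $a'\to b'$ on four distinct candidates, and the edges on $\{a,a'\}$ and on $\{b,b'\}$ each form an ordinary block of size one.
\end{enumerate}
A \emph{perturbation} weakens one of $p,q$, and weakens, strengthens or leaves alone the other. If both are sent to the same end of the same block, either order is allowed.

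\begin{definition}[TRAP]
A trap for an ordinal rule consists of a list $L$ cut into blocks, two opposed edges of $L$, and a candidate who wins in every perturbation but does not win in $L$.
\end{definition}

\begin{lemma}\label{trap}
If an ordinal rule on $m$ candidates has a trap, then \fine\ is coNP-complete for weighted votes and $m$ candidates. This holds even if all incomplete votes are the same partial order, with at most four undeclared pairs.
\end{lemma}

\begin{proof}
Let the trap have list $L$, edges $p,q$ and candidate $c$. We first define a partial order. If the edges form a path $a\to b\to b'$, we declare $b'>a$ and leave $b$ unranked against both. If they are $a\to b$ and $a'\to b'$, we declare $b>a'$ and $b'>a$. In either case the other candidates follow in a fixed order. By transitivity, no extension agrees with both $p$ and $q$. Each of them agrees with some extension. The undeclared pairs are those of $p$ and $q$ and, in the second case, $\{a,a'\}$ and $\{b,b'\}$.

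We reduce from number partitioning. Given positive integers $k_1,\dots,k_n$ with sum $2K$, this asks whether some of them sum to $K$. Let $\ell=\binom m2$. Number the ordinary blocks $1,2,\dots$ starting from the last, and give the tail the number 0. If the $j$th edge of $L$ lies in block $\beta$, give it the target margin
\[
8\ell(K+1)\beta+\bigl(2(\ell-j)+1\bigr).
\]
We call the second summand its offset. The offsets are distinct odd numbers between 0 and $2\ell$.

For each $i$, create an agent of weight $2\ell k_i$ with the partial order above. Add complete votes so that these votes and the declared comparisons together produce the target margins. McGarvey's construction does this in polynomial time, with odd total weight.

Consider a completion. Let $s$ be the sum of $k_i$ over the agents that agree with $p$, and let $t$ be the corresponding sum for $q$. Then $s+t\le2K$. The margins of $p$ and $q$ differ from their targets by $4\ell(s-K)$ and $4\ell(t-K)$. No margin changes by more than $4\ell K$, so the blocks stay in order. In particular, any other undeclared pair keeps its place and direction, as it is alone in an ordinary block.

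A nonzero change to $p$ or $q$ is at least $4\ell$, which is more than twice any offset. A positive change thus strengthens the edge and a negative change weakens it. The completion is tie-free, since no sum or difference of two distinct offsets is a multiple of $4\ell$. Hence its list is $L$ if $s=t=K$. Otherwise $s<K$ or $t<K$, and its list is a perturbation.

If there is no partition, $c$ wins in every completion. If there is one, we can obtain $s=t=K$, where $c$ loses, and also $s=2K$, $t=0$, where $c$ wins. Thus elicitation is over iff there is no partition.
\end{proof}

\section{Rules without traps}

Throughout this section, up to Theorem~\ref{main}, we fix an admissible rule without traps. A candidate who wins in all perturbations of a list must then win in the list itself. We use this to extend the two situations in which the winner is prescribed to all lists.

\subsection{Winners with one defeat}

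Suppose that $g=(z\to w)$ is the only defeat of $w$. Consider a directed pair $e=(a\to b)$ with $a\notin\{w,z\}$ and $b\ne w$. We call $e$ \emph{safe} if $b=z$, or if the edges on $\{a,z\}$ and $\{b,w\}$ both precede $g$. The next lemma does not use the triangle condition.

\begin{lemma}\label{safe}
Let $w$ win in $L$ with the single defeat $g=(z\to w)$, and let $e=(a\to b)$ be safe. Then $w$ still wins after either of the following changes.
\begin{enumerate}
\item[(a)] If the reverse of $e$ occurs after $g$, replace it by $e$ in the same place.
\item[(b)] If $e$ occurs in $L$, and either it comes after $g$ or $b=z$, move $e$ one place earlier.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $w$ loses in the new list $L'$. In case (a), let $B$ be the tail of $L'$ that starts at $e$. In case (b), let $B$ be the ordinary block consisting of $e$ and the edge it has just passed. That edge is not $g$, by monotonicity. In both cases, weakening $e$ in $B$ restores $L$, and strengthening it changes nothing.

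Regard $B$ as one item and every other edge as an item by itself. Move $g$ later in both lists together, one item at a time. Stop as soon as $g$ is last, or $g$ directly precedes $B$ in case (a), or one more step would make $w$ win in $L'$. We keep the names $L$ and $L'$. Then $w$ loses in $L'$ and, by monotonicity, wins in $L$.

Now cut $L'$ into blocks. If $g$ is last, it forms the tail. Otherwise $g$ joins the next item to form one block, which is the tail if that item was the tail. All other items are blocks by themselves. The edges $e$ and $g$ are opposed. Indeed, they form a path if $b=z$. If $b\ne z$, the edges on $\{a,z\}$ and $\{b,w\}$ precede both $g$ and $B$, so each is alone in its block.

Consider a perturbation. If it reverses $g$, then $w$ is the Condorcet winner. If it does not reverse $g$ and it weakens $e$, the result is $L$ with $g$ in the same place or later, so $w$ wins. In the remaining case, $g$ is weakened in an ordinary block and $e$ is not weakened. The result is $L'$ with $g$ one item later, where $w$ wins by the stopping condition. We have found a trap, which is a contradiction.
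\end{proof}

These changes let us simplify any list in which the winner is defeated too early.

\begin{lemma}\label{reduce}
Let $w$ win in $L$, let $g=(z\to w)$ be one of its defeats, and let $d\notin\{w,z\}$ have no defeat before $g$. Then $w$ also wins in a list in which
\begin{itemize}
\item $g$ is the only defeat of $w$;
\item $w\to d$ is the only defeat of $d$, and is the last edge; and
\item $z$ retains every victory that preceded $g$ in $L$.
\end{itemize}
\end{lemma}

\begin{proof}
Using monotonicity, make $w$ beat every candidate outside $\{w,z,d\}$ and put these edges first. If $d\to w$ is an edge, reverse it and put it last. Now $g$ is the only defeat of $w$, and all defeats of $d$, including $w\to d$, come after $g$.

Next apply Lemma~\ref{safe} with $b=z$. Reverse each victory of $z$ that comes after $g$, and then move each defeat of $z$ ahead of $g$. In particular, $d$ now beats $z$. Every edge incident to $w$ or $z$, apart from $g$ and $w\to d$, now precedes $g$. Hence every pair $a\to b$ with $a,b\notin\{w,z\}$ and $b\ne d$ is safe.

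By Lemma~\ref{safe}(a), we can reverse every defeat of $d$ other than $w\to d$. All edges after $w\to d$ are then safe. By Lemma~\ref{safe}(b), we can move them in turn ahead of $w\to d$.
\end{proof}

\subsection{The weakest majority}

The next step extends the triangle condition to every election in which reversing the weakest majority creates a Condorcet winner where there was none.

\begin{lemma}\label{weakest}
Suppose that the last edge $y\to c$ is the only defeat of $c$, and that $y$ has a defeat. Then $c$ wins.
\end{lemma}

\begin{proof}
We proceed in three steps.

\emph{Step 1.} Suppose that $c\to z\to y\to c$ is a cycle whose members beat all other candidates. Move $c\to z$ and $z\to y$ to just before the last edge, keeping their relative order. By the triangle condition, $c$ wins. Now move the two edges back. By monotonicity and Lemma~\ref{safe}(b), $c$ still wins.

It follows that the following situation is impossible.
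\begin{quote}
$(*)$ The winner $w$ has a defeat $g=(z\to w)$. The candidate $z$ beats everyone except some $d\notin\{w,z\}$. All other victories of $z$ precede $g$, and $d$ has no defeat before $g$.
\end{quote}
For Lemma~\ref{reduce} would give a list won by $w$ in which the members of the cycle $d\to z\to w\to d$ beat all others and $w\to d$ is last. We have just shown that $d$ wins such a list.

\emph{Step 2.} Suppose that some $x\notin\{c,y\}$ beats everyone except $c$. Move all defeats of $y$ to just before the last edge, keeping their relative order. By Lemma~\ref{safe}(b), it suffices to prove that $c$ wins in this new list. If $y$ wins, we have $(*)$ with $(w,z,d)=(y,x,c)$. If some $v\notin\{c,y\}$ wins, postpone its defeat $c\to v$ until just before the first defeat of $y$. By monotonicity $v$ still wins, and we have $(*)$ with $(w,z,d)=(v,c,y)$. Hence $c$ wins.

\emph{Step 3.} Let $\delta(v)$ count the defeats of $v$ by candidates other than $c$. By Step 2, any counterexample to the lemma has $\delta(v)\ge1$ for all $v\notin\{c,y\}$. It therefore contains a path $x\to z\to y$ with $x,z\notin\{c,y\}$. Choose the counterexample and the path so that $(\delta(z),\delta(x))$ is lexicographically least.

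Since $\delta(x)\ge1$, there is an edge $x'\to x$ with $x'\ne c$. Make the whole list the tail, and consider the opposed edges $x'\to x$ and $x\to z$. In every perturbation, $y\to c$ remains the last edge and the only defeat of $c$, and $z\to y$ remains an edge. If $x\to z$ is reversed, then $\delta(z)$ falls. If it is not, then $x'\to x$ is reversed, so $\delta(z)$ is unchanged and $\delta(x)$ falls. By minimality, $c$ wins in every perturbation. This is a trap, so there is no counterexample.
\end{proof}

\begin{lemma}\label{early}
If the winner $w$ has a defeat $g=(z\to w)$, then every candidate outside $\{w,z\}$ has a defeat before $g$.
\end{lemma}

\begin{proof}
Suppose that $d\notin\{w,z\}$ has none. Lemma~\ref{reduce} gives a list won by $w$, but Lemma~\ref{weakest} shows that $d$ wins that list.
\end{proof}

\subsection{The characterization}

Lemma~\ref{early} exempts the candidate $z$ who inflicts the defeat. Removing this exemption gives minimax.

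\begin{theorem}\label{main}
Fix $m\ge4$ and an admissible rule on $m$ candidates. If the rule differs from minimax on some tie-free profile, then it has a trap. Consequently, \fine\ is coNP-complete for this rule with weighted votes, even if all incomplete votes are the same partial order with at most four undeclared pairs.
\end{theorem}

\begin{proof}
Suppose that the rule has no trap. Take a list on which minimax elects $c$ and the rule elects $w\ne c$. The first defeat of $w$ precedes all defeats of $c$. By Lemma~\ref{early}, this defeat must be $g=(c\to w)$.

Let $X$ be the set of candidates other than $c$ and $w$. Call a list \emph{special} if it contains $g$ and all the edges $w\to x$ with $x\in X$, and these edges precede all defeats of $c$. By monotonicity, $w$ wins some special list. No $x\in X$ wins a special list, by Lemma~\ref{early} applied to $w\to x$. Thus every special list is won by $c$ or $w$.

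Among the special lists won by $w$, choose one in which $c$ has the fewest defeats and, subject to this, $g$ is as early as possible. By Condorcet consistency, $c$ has a defeat $q=(x\to c)$, and $x\in X$. By Lemma~\ref{early}, $x$ has a defeat $p$ before $g$. The edges $p$ and $q$ form a path, so they are opposed. Let the edges from $p$ to $g$ inclusive form one ordinary block, and let the tail begin at the first defeat of $c$. Put every other edge in a block by itself.

Every perturbation is special. If it weakens $q$, then $c$ has fewer defeats. Otherwise it weakens $p$, so $c$ has the same number of defeats and $g$ is one place earlier. By our choice, $w$ wins no perturbation. Hence $c$ wins them all, and we have a trap after all. The claim about complexity follows from Lemma~\ref{trap}.
\end{proof}

Together, Theorems~\ref{easy} and~\ref{main} say that, unless $\mathrm P=\mathrm{NP}$, minimax is the only admissible rule with a polynomial termination test for weighted votes, up to the treatment of equal margins. Four candidates is the first case of interest. With three, admissibility already forces minimax on tie-free profiles.

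The triangle condition cannot simply be dropped. The two-stage majoritarian rule \cite{horan} fixes an agenda and elects the last candidate on it who beats all earlier ones. This rule is ordinal, monotone and Condorcet consistent. A candidate loses iff an earlier candidate beats it, or a later candidate beats everyone before that later candidate. As Yang showed for unweighted votes \cite{yang}, these events are easy to test. For each, we rank one candidate as high as possible in every vote, and this works with weights too.

\section{Condorcet losers}

For every $m\ge4$, minimax can elect a Condorcet loser. Take a list that begins with a cycle through $m-1$ candidates and ends with their victories over the remaining candidate. Theorem~\ref{main} shows that an admissible rule cannot remove this defect and keep termination easy.

\begin{corollary}
Fix $m\ge4$. For every admissible rule that never elects a Condorcet loser, \fine\ is coNP-complete with weighted votes. This includes ranked pairs, the Schulze rule, and Copeland with minimax tie-breaking, however they treat equal margins.
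\end{corollary}

There is also a version with familiar axioms in place of the triangle condition. An ordinal rule is \emph{neutral} if renaming the candidates in a list renames the winner. It is \emph{independent of Smith-dominated candidates} if, whenever all members of a nonempty set $D$ beat all candidates outside $D$, the winner belongs to $D$ and depends only on the sublist of edges within $D$.

\begin{corollary}
Fix $m\ge4$. For every ordinal, monotone and neutral rule that is independent of Smith-dominated candidates, \fine\ is coNP-complete with weighted votes.
\end{corollary}

\begin{proof}
Such a rule is Condorcet consistent and never elects a Condorcet loser. Suppose that it has no trap. Take a list as in the triangle condition. Its winner $c$ lies on the cycle, say $c\to z\to y\to c$. By monotonicity, $c$ wins when the last three edges are ordered $c\to z$, $z\to y$, $y\to c$. By Lemma~\ref{safe}(b), $c$ also wins when the first two of these are exchanged. Independence and neutrality now give the triangle condition, so the rule is admissible. It differs from minimax on the list described above, contradicting Theorem~\ref{main}. Hence there is a trap, and Lemma~\ref{trap} applies.
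\end{proof}

Walsh pointed to a tension between making termination easy and making manipulation hard \cite{walsh}. Minimax achieves both, since it is NP-complete for a weighted coalition to manipulate with four or more candidates \cite{csl}. Among admissible rules, what easy termination excludes is protection against electing a Condorcet loser.

\section{Unweighted votes}

With unweighted votes and fixed $m$, termination is polynomial for any rule that treats the agents symmetrically \cite{walsh}. The characterization nevertheless has a counterpart in this setting. Call a completion \emph{uniform} if agents with the same partial order receive the same vote. A rule has \emph{uniform witnesses} if elicitation is over whenever all uniform completions have the same winner. For such a rule, we may treat agents who have given the same answers as one bloc.

\begin{corollary}
Fix $m\ge4$ and consider unweighted votes. Minimax with fixed priority tie-breaking has uniform witnesses. Every admissible rule with uniform witnesses agrees with minimax on all tie-free profiles.
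\end{corollary}

\begin{proof}
All completions used in Theorem~\ref{easy} can be chosen to be uniform. Conversely, an admissible rule that differs from minimax on a tie-free profile has a trap. Apply the construction of Lemma~\ref{trap} to $k_1=k_2=1$, and replace each agent of weight $k$ by $k$ agents of weight 1. Every uniform completion gives a perturbation, so all have the same winner. Splitting the incomplete agents equally between $p$ and $q$ gives the list $L$, which has a different winner.
\end{proof}

\section{Other elicitation strategies}

The characterization is specific to pairwise questions. In \coarse\ \cite{walsh}, each vote is either fully known or fully unknown. This problem is polynomial for Copeland with minimax tie-breaking. To see whether $d$ can overtake $c$, we put $d$ first and $c$ last in every unknown vote, as in \cite{csl}. This maximizes all margins of $d$ and minimizes all margins of $c$. Eliciting whole votes therefore leaves other admissible rules tractable.

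At the other extreme, arbitrary questions may leave any set of votes possible for an agent. Then even minimax becomes intractable.

\begin{theorem}
Fix $m\ge4$ and any admissible rule. If each weighted agent comes with a set of at most two possible votes, it is coNP-complete to decide whether the winner is determined.
\end{theorem}

\begin{proof}
Membership in coNP is as before. If the rule has a trap, use the reduction of Lemma~\ref{trap}, allowing each incomplete agent one extension that agrees with $p$ and one that agrees with $q$.

Otherwise the rule agrees with minimax on tie-free profiles. Choose distinct candidates $c,d,x,x'$. Take a list that begins with victories of $c$ over everyone except $d$, in which $d$ loses only to $x$ and $x'$, and which ends with the ordinary block
\[
d\to c,\quad x\to d,\quad x'\to d.
\]
Let all other blocks have size one, and let the tail be empty. Use the weights and target margins of Lemma~\ref{trap}. Each uncertain agent now votes either $x>d>x'$ or $x'>d>x$, followed by the other candidates in a fixed order. An equal split of their weight gives the stated list, and $d$ wins. Any other split moves one defeat of $d$ ahead of $d\to c$, and $c$ wins. Thus the winner is determined iff there is no partition.
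\end{proof}

\section{Related work}

Conitzer and Sandholm began the study of the complexity of terminating vote elicitation \cite{cs}. Konczak and Lang introduced possible and necessary winners for partial orders \cite{kl}. For a rule with single winners, elicitation is over exactly when there is a necessary winner.

The closest work is that of Walsh \cite{walsh} and of Xia and Conitzer \cite{xc}. The three-candidate partial order in Lemma~\ref{trap}, and its use to encode number partitioning, come from Walsh's reductions for the cup rule. These in turn follow reductions for weighted manipulation \cite{csl}. Lang \emph{et al.}\ studied voting trees with weighted incomplete votes further \cite{lang}. For unweighted votes and an unbounded number of candidates, Xia and Conitzer proved that the necessary winner problem is polynomial for minimax, Bucklin and scoring rules. They proved it coNP-complete for Copeland, ranked pairs and voting trees. Those reductions are tailored to given rules. Theorem~\ref{main} instead extracts a hard instance from any disagreement between an admissible rule and minimax on a tie-free profile.

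Other computational problems have been classified across whole families of rules. For scoring rules, there are dichotomies for weighted manipulation \cite{hh} and, for pure scoring rules, for possible winners \cite{bd,br}. Faliszewski, Hemaspaandra and Hemaspaandra studied weighted voter control for Condorcet consistent rules as a class \cite{fhh}. Shah and Yu recently gave a lower bound for all Condorcet consistent rules on the competitive ratio of elicitation by next-best queries \cite{sy}. Their bound concerns the number of questions rather than the computation needed to stop.

Ordinality is known in social choice as ordinal margin invariance. Holliday used it in an impossibility theorem involving the Condorcet winner and loser criteria and positive involvement \cite{holliday}. Holliday and Pacuit characterized minimax on three candidates by axioms extending those of May \cite{hp}. We know of no earlier characterization of minimax by a computational property.

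\section{Conclusions}

We have shown that the cost of recognizing the end of elicitation can determine a voting rule. Consider monotone, ordinal and Condorcet consistent rules that satisfy the triangle condition. With weighted votes and a fixed number $m\ge4$ of candidates, any departure from minimax on a tie-free profile makes termination coNP-complete under pairwise questions. Within this class, a designer who wants an efficient test must accept that a Condorcet loser can win, or must restrict the questions asked.

Our hardness results use large weights, and the characterization says nothing about how equal margins should be treated. We have not settled whether neutrality alone can replace the triangle condition. It would also be interesting to classify rules, such as those of Kemeny and Black, that use the numerical values of the margins.

\end{document}
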